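# Near-Optimal Algorithms for Learning Halfspaces over Sparse Real Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces in $\mathbb R^n$ can be learned agnostically from $O(n/\epsilon^2)$ examples if running time is ignored. When every example has at most $k$ nonzero entries, they can also be learned in polynomial time, at the price of more data. This price has been studied for entries in $\{-1,0,1\}$, where $\tilde O(n^{\lceil k/2\rceil}/\epsilon^2)$ examples suffice. For arbitrary real entries, the best bound we know of is the trivial $O(n^k/\epsilon^2)$.

We show that the right exponent for real entries is $k-1$. For every fixed $k\ge2$ and $\delta>0$, we give a polynomial-time, distribution-free agnostic learner that uses $\tilde O(n^{k-1}\epsilon^{-2}\min\{n,1/\epsilon\}^{\delta})$ examples. The bound does not depend on a margin or on the precision of the data. Under the hypergraph planted clique conjecture, we show that no polynomial-time learner achieves the rate $n^{k-1-\gamma}/\epsilon^2$ for any $\gamma>0$. In particular, the rate $\tilde O(n^{1.5}/\epsilon^2)$, which Daniely, Linial and Shalev-Shwartz conjectured for 3-sparse ternary vectors, cannot hold for real vectors.

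## 1 Introduction

We study binary classification of vectors $x\in\mathbb R^n$ with at most $k$ nonzero entries, where $k$ is a constant. The vector may hold, for instance, the weights of the few words in a search query. The learner receives labelled examples from an arbitrary distribution. It must return a classifier, not necessarily a halfspace, whose error exceeds that of the best halfspace by at most $\epsilon$.

One efficient method is to treat each of the $O(n^k)$ supports separately. On one support the dimension is constant, so the empirical error can be minimized exactly. This takes $O(n^k/\epsilon^2)$ examples, whereas $O(n/\epsilon^2)$ would do without computational limits.

Daniely, Linial and Shalev-Shwartz (2013) asked how much of this gap is necessary. For entries in $\{-1,0,1\}$ they obtained the rates $\tilde O(n/\epsilon^2)$ for $k=2$ and $\tilde O(n^2/\epsilon^2)$ for $k=3$. For $k=3$ they also ruled out exponents below $1.5$, under a hardness assumption on random 3SAT, and conjectured that $1.5$ is attainable. Their algorithms write a halfspace as a permuted triangular matrix and apply the matrix learner of Hazan, Kale and Shalev-Shwartz (2012). This needs a row or column for every value that a coordinate can take, so it gives nothing for real entries.

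We determine the exponent for real entries. The main step is a representation theorem. From an unlabelled sample we build one matrix $L_e$ for each example $e$, such that every halfspace labels the sample by $e\mapsto X\bullet L_e$ for some positive semidefinite $X$ of small trace. Learning then reduces to convex optimization over $X$. The theorem has three applications.

1. **Sparse real vectors.** We learn $k$-sparse instances from about $n^{k-1}/\epsilon^2$ examples. For $k=2$ this nearly matches the information-theoretic bound. For $k=3$ it extends the $n^2$ rate of Daniely et al. from ternary to real entries. We are not aware of an earlier improvement on the exponent $k$ for any $k\ge2$.

2. **Categorical features with numerical covariates.** An instance consists of $k$ categorical features, each with $n$ values, and a constant number of real covariates. Without covariates, the triangular matrix argument gives the exponent $\lceil k/2\rceil$. A single covariate breaks that argument, since the label is no longer a function of a row and a column. We recover the same exponent.

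3. **Betting against a point spread.** An instance consists of two teams $i,j$ and a real spread $z$, and a vector of strengths $w$ predicts whether $w_i-w_j>z$. For $z=0$, Hazan et al. (2012) achieve a nearly linear rate, even online. We obtain a nearly linear rate for arbitrary spreads in the statistical model.

We complement the first application with a matching conditional lower bound. The lower bounds inherited from ternary vectors cannot exceed the exponent $\lceil k/2\rceil$. Ours gives $k-1$, so real entries are strictly harder than ternary ones for every $k\ge4$.

The lower bound uses polynomially small $\epsilon$. It therefore settles the best exponent $a$ in rates of the form $n^a/\epsilon^2$. It does not exclude a smaller exponent for constant $\epsilon$ and $k\ge3$, and it says nothing against the conjecture for ternary vectors.

## 2 Problem statements and main results

Labels lie in $\{0,1\}$. Numerical inputs are rationals of at most $B$ bits; $B$ affects running times only. An algorithm *learns* a class if, for every distribution and every $\epsilon\le1/2$, with probability at least $9/10$ it outputs a classifier whose error is within $\epsilon$ of the infimum over the class. It is *efficient* if both training and evaluation take polynomial time. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$, or of $\log(N/\epsilon)$ when the size parameter is $N$. We write $X\bullet L=\mathrm{Tr}(XL)$, and $\|\cdot\|$ denotes the spectral norm of a matrix.

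**Definition 1 (Local system).** A *local system* of order $p$ and norm $\ell$ on a multigraph consists of:

- a partition of $[p]$ into blocks, one for each vertex;
- for each edge $e$, a symmetric $p\times p$ matrix $L_e$ with $\|L_e\|\le\ell$, whose nonzero rows and columns lie in the blocks of the endpoints of $e$.

**Definition 2 (Representability).** A labelling $h$ of the edges is *$\tau$-representable* in a local system if some $X\succeq0$ satisfies $\mathrm{Tr}(X)\le\tau$ and $X\bullet L_e=h(e)$ for all $e$.

All three applications are special cases of one problem, in which $d$ is a constant.

> **Pairwise Threshold Learning**
>
> **Parameters:** at most $N$ vertices, $N\ge3$, each marked left or right and each belonging to a group.
>
> **Instance:** $e=(u,v,x,x',z)$, where $u$ is a left vertex, $v$ is a right vertex of the same group, $x,x'>0$, and $z\in\mathbb R^d$.
>
> **Hypothesis:** a real weight $w_v$ for each vertex and a vector $\beta\in\mathbb R^d$ for each group.
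>
> **Prediction:** $\mathbf 1[\,xw_u+x'w_v+\langle z,\beta\rangle>0\,]$, with the $\beta$ of the group of $u$ and $v$.

We view a list of instances as a bipartite multigraph, with one edge for each instance.

**Theorem 1.** *Let $t\ge1$ be an integer. Given instances that form a multigraph with at most $N$ vertices and degrees at most $\Delta$, one can compute a local system of order $p\le N^2(2\Delta)^{O(t)}$ and norm $\ell=O(t\log2\Delta)$ in which every hypothesis is $\tau$-representable, where*
$$\tau=2t\ell N\sqrt s,\qquad s=\lceil N^{1/t}\ln(4Nt)\rceil .$$
*The computation takes time $\mathrm{poly}(N,B)\,(2\Delta)^{O(t)}$.*

**Theorem 2.** *For every integer $t\ge1$, Pairwise Threshold Learning can be solved with*
$$N^{1+1/t}\,\epsilon^{-2}\cdot\mathrm{poly}(t,\log(N/\epsilon))$$
*examples, in time $\mathrm{poly}(N,B)\,(t\epsilon^{-1}\log N)^{O(t)}$. In particular, for every fixed $\delta>0$ there is an efficient learner that uses $\tilde O(N\epsilon^{-2}\min\{N,1/\epsilon\}^\delta)$ examples.*

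The factor with exponent $\delta$ is absorbed by $\tilde O$ when $1/\epsilon$ is polylogarithmic in $N$. For general $\epsilon$, the choice $t=\lceil\log N\rceil$ removes it in quasi-polynomial time.

### 2.1 Sparse real vectors

Let $\mathcal H_{n,k}$ be the class of functions $x\mapsto\mathbf 1[\langle w,x\rangle+b>0]$ on the vectors of $\mathbb R^n$ with at most $k$ nonzero entries.

**Lemma 3.** *For $k\ge2$, learning $\mathcal H_{n,k}$ reduces to Pairwise Threshold Learning with $N=2(2n+k)^{k-1}$ and $d=k-1$.*

*Proof.* Replace coordinate $i$ by two coordinates that hold its positive and negative parts, with weights $w_i$ and $-w_i$. Add $k$ dummy coordinates of weight zero, and set enough of them to $1$ that the instance has exactly $k$ positive entries. Let their positions be $i_1<\dots<i_k$.

The group of the instance is $T=(i_3,\dots,i_k)$. Its left vertex is $(T,i_1)$ and its right vertex is $(T,i_2)$, with coefficients $x_{i_1}$ and $x_{i_2}$. Put $z=(x_{i_3},\dots,x_{i_k},1)$. The halfspace is reproduced by giving each vertex $(T,i)$ the weight $w_i$, and the group $T$ the vector $(w_{i_3},\dots,w_{i_k},b)$. ∎

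**Corollary 4.** *For fixed $k\ge2$ and $\delta>0$, the class $\mathcal H_{n,k}$ is efficiently learnable from $\tilde O(n^{k-1}\epsilon^{-2}\min\{n,1/\epsilon\}^\delta)$ examples.*

For $k=2$, the VC dimension shows that $\Omega(n/\epsilon^2)$ examples are necessary. For larger $k$ we use a standard assumption; see Zhang and Xia (2018) and Luo and Zhang (2020).

**Hypergraph planted clique conjecture.** *Fix $k$ and $\kappa<1/2$, and let $M=M(n)$ be polynomially bounded with $n\le M^\kappa$. Consider a $k$-uniform hypergraph on $M$ vertices whose hyperedges are present independently with probability $1/2$. No randomized polynomial-time algorithm can tell whether a clique has been added on $n$ random vertices, with success probability at least $2/3$ in both cases.*

**Theorem 5.** *Fix $k\ge3$, $\gamma\in(0,1)$ and $c>(k+1)/2$. Under the hypergraph planted clique conjecture, no efficient algorithm learns $\mathcal H_{n,k}$ to excess error $\epsilon=n^{-c}$ from $n^{k-1-\gamma}/\epsilon^2$ examples. This holds even for $B=O(\log n)$.*

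A related effect is known for refuting sparse linear equations over finite fields, where the number of equations required by spectral algorithms grows with the field size (Kocurek and Manohar, 2025).

### 2.2 Categorical features with numerical covariates

Here an instance is $(i_1,\dots,i_k,z)\in[n]^k\times\mathbb R^d$, and a hypothesis thresholds $\sum_j w_{j,i_j}+\langle z,\beta\rangle$ at zero. Use a single group, and set $x=x'=1$. The first $\lceil k/2\rceil$ features form the left vertex and the rest form the right vertex. The weight of a vertex is the sum of the weights of its features.

**Corollary 6.** *For fixed $k$, $d$ and $\delta>0$, this class is efficiently learnable from $\tilde O(n^{\lceil k/2\rceil}\epsilon^{-2}\min\{n,1/\epsilon\}^\delta)$ examples.*

### 2.3 Betting against a point spread

The hypotheses $\mathbf 1[w_i-w_j>z]$ belong to the preceding class with $k=2$ and $d=1$.

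**Corollary 7.** *For fixed $\delta>0$, point spread hypotheses on $n$ teams are efficiently learnable from $\tilde O(n\epsilon^{-2}\min\{n,1/\epsilon\}^\delta)$ examples.*

The class shatters $\lfloor n/2\rfloor$ disjoint matches, so every learner needs $\Omega(n/\epsilon^2)$ examples.

## 3 The Algorithm for Pairwise Threshold Learning

We derive Theorem 2 from Theorem 1. The local system depends on the instances, including the one to be classified. We therefore begin with the task of predicting one missing label.

### 3.1 The hidden label problem

A multiset $Z$ of $j\ge N$ labelled examples is fixed, and the label $y$ of a uniformly random member is hidden. The algorithm outputs $\hat y\in[0,1]$ and loses $|\hat y-y|$. We write $\mathrm{err}_Z(h)$ for the error rate of $h$ on $Z$.

> **Algorithm 1**
>
> 1. Put the $j$ instances in a uniformly random order.
> 2. Let $\Delta=\lceil j/N\rceil$. Split each vertex $v$ into $\lceil\deg(v)/\Delta\rceil$ copies of degree at most $\Delta$, all in the group of $v$.
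> 3. Compute the local system and the number $\tau$ of Theorem 1, with $3N$ in place of $N$.
> 4. Give the hidden example the sign $\sigma_e=-1$. Give the other examples independent uniform signs.
> 5. Minimize $\sum_{e:\sigma_e=1}|X\bullet L_e-y_e|$ over $\{X\succeq0:\mathrm{Tr}(X)\le\tau\}$, to additive accuracy $\epsilon j$.
> 6. For the hidden example $e$, output $X\bullet L_e$ clipped to $[0,1]$.

Step 2 creates at most $N+2j/\Delta\le3N$ vertices. Every hypothesis carries over to the new graph by copying weights.

**Lemma 8.** *For every $Z$ and every hypothesis $h$, Algorithm 1 satisfies*
$$\mathbb E|\hat y-y|\le\mathrm{err}_Z(h)+2\epsilon+O\Big(t\ell^2\sqrt{sN\ln(2p)/j}\Big).$$

*Proof.* Condition on the ordered list of labelled examples. The hidden position is still uniform. Let $X_\sigma$ be the matrix found in Step 5, and put $\lambda_e(X)=|X\bullet L_e-y_e|$. Clipping does not increase the loss. So, for a uniform sign vector $\sigma$,
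$$\mathbb E|\hat y-y|\le\frac1j\sum_e\mathbb E[\lambda_e(X_\sigma)\mid\sigma_e=-1]
=\frac2j\,\mathbb E\Big[\sum_{e:\sigma_e=1}\lambda_e(X_\sigma)-\sum_e\sigma_e\lambda_e(X_\sigma)\Big].$$

Since $h$ is $\tau$-representable, the first sum has expectation at most $\frac j2\mathrm{err}_Z(h)+\epsilon j$. Each $\lambda_e$ is a 1-Lipschitz function of $X\bullet L_e$. The contraction inequality for Rademacher averages therefore gives
$$\mathbb E\sup_X\sum_e-\sigma_e\lambda_e(X)\le\mathbb E\sup_X\sum_e\sigma_e\,X\bullet L_e\le\tau\,\mathbb E\Big\|\sum_e\sigma_eL_e\Big\|.$$

The matrix $L_e^2$ is dominated by $\ell^2$ times the projection onto the two blocks of $e$. Hence $\sum_eL_e^2\preceq\ell^2\Delta I$. The matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) now gives
$$\mathbb E\Big\|\sum_e\sigma_eL_e\Big\|\le\sqrt{2\Big\|\sum_eL_e^2\Big\|\ln(2p)}\le\ell\sqrt{2\Delta\ln(2p)}.$$
Substitute $\tau=6t\ell N\sqrt s$ and $\Delta\le2j/N$. ∎

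### 3.2 Proof of Theorem 2

We use the following conversion. It is the martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023), which Dughmi, Kalayci and York (2024) adapted to the agnostic case. Appendix A contains a proof.

**Lemma 9.** *Let $m\ge1/\epsilon^2$. Suppose that an algorithm has expected loss at most $\min_h\mathrm{err}_Z(h)+O(\epsilon)$ in the hidden label problem whenever $m<|Z|\le2m$. Then $O(m)$ examples suffice to learn with excess error $O(\epsilon)$, with polynomial overhead in time.*

In Lemma 8, both $\ell$ and $\ln(2p)$ are $O(t\log j)$. So the last term is at most $\epsilon$ for all $j\in(m,2m]$ when
$$m=N^{1+1/t}\epsilon^{-2}\big(Ct\log(N/\epsilon)\big)^C$$
for a large constant $C$. For these $j$ we have $(2\Delta)^{O(t)}=N^{O(1)}(t\epsilon^{-1}\log N)^{O(t)}$. Lemma 9 gives the first claim after rescaling $\epsilon$.

For the second claim, let $W=\epsilon^{-1}\log N$ and $t=\lceil\delta^{-1}\max\{1,\log N/\log W\}\rceil$. Then $N^{1/t}\le\min\{N,W\}^\delta$. For fixed $\delta$ we have $t=O(\log N)$, and $(tW)^{O(t)}$ is polynomial in $N$ and $1/\epsilon$. ∎

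## 4 Representability Proofs

The proof of Theorem 1 has two parts. First, when each weight comes from a known list, representing the labels costs only logarithmic factors in the length of the lists. Second, an arbitrary hypothesis is a sum of $t$ terms, in each of which a vertex uses only a few such lists.

### 4.1 Staircase matrices

Hazan et al. (2012) decompose the triangular matrix along dyadic intervals in order to embed orderings in positive semidefinite matrices of small trace. We need a version of that decomposition in which the feature vectors are fixed in advance and serve every staircase at once.

**Lemma 10.** *Let $q=2^{\ell-1}$. There are maps $f_{\rm L},f_{\rm R}:[q]\to\{0,1\}^{2q-1}$, whose values have at most $\ell$ ones, with the following property. For every nondecreasing $g:[q]\to\{0,\dots,q\}$, there is a $0/1$ matrix $M$ with $\|M\|\le2\ell$ such that*
$$f_{\rm L}(i)^\top Mf_{\rm R}(j)=\mathbf 1[\,j\le g(i)\,]\qquad\text{for all }i,j\in[q].$$

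*Proof.* Index the coordinates by the dyadic intervals of $(0,q]$, which have $\ell$ different lengths. Let $f_{\rm L}(i)$ indicate the dyadic intervals that partition $(0,i]$ according to the binary expansion of $i$. Let $f_{\rm R}(j)$ indicate the dyadic intervals that contain $j$.

Set $g(0)=0$. For each dyadic interval $J=(a,b]$, partition $g(J):=(g(a),g(b)]$ into at most $2\ell$ dyadic intervals. Put $M(J,K)=1$ if $K$ is one of them, and $M(J,K)=0$ otherwise. Coordinate $J$ of $Mf_{\rm R}(j)$ is then $\mathbf 1[j\in g(J)]$. The intervals $g(J)$ selected by $f_{\rm L}(i)$ partition $(0,g(i)]$, which proves the identity.

Each row of $M$ has at most $2\ell$ ones. Distinct intervals $J$ of equal length have disjoint images, so each column has at most $\ell$ ones. Hence $\|M\|\le\sqrt{2\ell\cdot\ell}\le2\ell$. ∎

### 4.2 Construction of the local system

For an edge $e=(u,v,x,x',z)$ and a vector $\beta$, write
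$$\rho_e(a,a')=xa+x'a'+\langle z,\beta\rangle .$$
A value at either endpoint of $e$ determines a unique value at the other for which $\rho_e=0$. We say that the value is *carried across* $e$.

Let $\pi$ be a walk that starts at a vertex $r$, its *root*. Place a value $a$ at $r$ and carry it along $\pi$. The value at the last vertex is a linear form in $\theta=(a,\beta)\in\mathbb R^{d+1}$, which we denote by $\mathrm{val}(\pi;\theta)$. Its coefficient of $a$ is nonzero.

Let $\Pi_r$ be the set of walks of length at most $t$ from $r$, including the empty walk. Let $q=2^{\ell-1}$ be the least power of two that is at least $(\Delta+1)^t$. Then $|\Pi_r|\le q$.

**Charts.** Call $\theta$ and $\theta'$ *equivalent for $r$* if they order the values of the walks in $\Pi_r$ in the same way, ties included. The equivalence classes are the faces of an arrangement of at most $q^2$ hyperplanes in $\mathbb R^{d+1}$, so there are $q^{O(1)}$ of them. Choose a representative of each class. A *chart* is a pair $c=(r,\theta)$, where $\theta$ is one of the representatives for $r$.

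**Lists.** In the chart $c=(r,\theta)$, the *list* of a vertex $v$ consists of the numbers $\mathrm{val}(\pi;\theta)$ for the walks $\pi\in\Pi_r$ that end at $v$. Pad it arbitrarily to $q$ distinct numbers. Sort the lists of left vertices in increasing order and those of right vertices in decreasing order.

If $\pi\in\Pi_r$ ends at $v$, and its value has position $i$ in the list of $v$, let $f_c(\pi)$ be $f_{\rm L}(i)$ or $f_{\rm R}(i)$ according to the side of $v$.

**Matrices.** For an edge $e$ and a chart $c$, consider the table $\mathbf 1[\rho_e(a,a')\ge0]$. Here $a$ and $a'$ range over the lists of the endpoints, and $\beta$ is taken from $c$. Since $x,x'>0$, this table has the form in Lemma 10. Let $M_{e,c}$ be its matrix.

The coordinates of the local system are triples consisting of a vertex, a chart and a dyadic interval, and the blocks are given by the vertex. For a vector $\Phi$, let $\Phi_{v,c}$ be its part with vertex $v$ and chart $c$. For an edge $e$ with left endpoint $u$ and right endpoint $v$, define the symmetric matrix $L_e$ by
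$$\Phi^\top L_e\Phi=\sum_c\Phi_{u,c}^\top M_{e,c}\Phi_{v,c}.$$
Then $\|L_e\|\le\frac12\max_c\|M_{e,c}\|\le\ell$, and the order is at most $N^2q^{O(1)}$.

### 4.3 Lowering the weights

Fix a hypothesis $h$ with vertex weights $w$. From now on, $\rho_e$ uses the true vector $\beta$ of the group of $e$. A walk stays within one group, and for a walk $\pi$ with root $r$ we write $\mathrm{val}(\pi)=\mathrm{val}(\pi;(w_r,\beta))$.

Decrease all weights slightly, so that $\rho_e(w_u,w_v)\ne0$ for all $e$ and no label changes. The labels are then constant near $w$. By a further small perturbation, we may assume that walks of length at most $t$ with different roots have different values.

We now lower the weights in $t$ steps until all labels are zero. The nested random sets, and the way we bound the sets $B_i(v)$ below, are those of the distance oracle of Thorup and Zwick (2005).

Let $A_0$ be the set of all vertices. For $0<i<t$, form $A_i$ by keeping each member of $A_{i-1}$ independently with probability $N^{-1/t}$. Put $A_t=\emptyset$.

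Start from $a_0=w$. The right vertices *move* in odd steps, and the left vertices move in even steps. If $v$ moves in step $i$, set
$$a_i(v)=\max\{\mathrm{val}(\pi):\ \pi\text{ goes from }A_i\text{ to }v,\ |\pi|\le i,\ \mathrm{val}(\pi)<a_{i-1}(v)\},$$
where $\max\emptyset=-\infty$. A vertex that does not move keeps its value.

If $u$ does not move in step $i$ and its value is finite, then
$$a_{i-1}(u)=\mathrm{val}(\pi_u)\quad\text{for a walk }\pi_u\text{ to }u\text{ of length at most }i-1\text{ with root }r_u\in A_{i-1}.\tag{1}$$
For $i=1$, take the empty walk. For $i>1$, this holds because $u$ moved in step $i-1$.

For a vertex $v$ that moves in step $i$, let $B_i(v)$ be the set of $r\in A_{i-1}$ from which some walk of length at most $i$ reaches $v$ with a value in $[a_i(v),a_{i-1}(v))$.

**Lemma 11.** *The sets $A_i$ can be chosen so that $|B_i(v)|\le s$ for every step $i$ and every vertex $v$ that moves in it.*

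*Proof.* Let $i<t$, and condition on $A_0,\dots,A_{i-1}$, which determine $a_{i-1}$. Consider the roots in $A_{i-1}$ that reach $v$ in at most $i$ edges with a value below $a_{i-1}(v)$. Sort them in decreasing order of their largest such value. There are no ties, by our perturbation.

The set $B_i(v)$ is the initial segment that ends with the first member of $A_i$, or the whole sequence if there is none. Therefore
$$\Pr[|B_i(v)|>s]\le(1-N^{-1/t})^s\le\frac1{4Nt}.$$

For $i=t$ we have $B_t(v)\subseteq A_{t-1}$ and $\mathbb E|A_{t-1}|\le N^{1/t}\le s/2$. Markov's inequality gives $\Pr[|A_{t-1}|>s]\le1/2$. The total failure probability is at most $3/4$. ∎

### 4.4 Proof of Theorem 1

Fix sets as in Lemma 11. Let $P_i(e)$ be the label of $e$ under the weights $a_i$, taken to be zero if an endpoint has value $-\infty$. Then $P_0=h$. Also $P_t=0$, since one whole side has value $-\infty$ after step $t$. Thus
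$$h(e)=\sum_{i=1}^t\big(P_{i-1}(e)-P_i(e)\big).\tag{2}$$

Fix a step $i$, and suppose that the right vertices move. The other case is the same with every $M_{e,c}$ transposed.

Let $e$ join $u$ to $v$. If $a_{i-1}(u)=-\infty$, then $P_{i-1}(e)=P_i(e)=0$. Otherwise, let $\pi_ue$ be the walk of (1) extended by $e$. Its value is the point at which the label of $e$ changes as the weight of $v$ varies. So
$$P_{i-1}(e)-P_i(e)=\mathbf 1[\mathrm{val}(\pi_ue)<a_{i-1}(v)]-\mathbf 1[\mathrm{val}(\pi_ue)<a_i(v)].\tag{3}$$
In particular, this difference is zero unless $r_u\in B_i(v)$.

For each root $r$, let $c_r$ be the chart whose representative is equivalent to $(w_r,\beta)$. For $a\in\mathbb R\cup\{-\infty\}$, consider the walks of $\Pi_r$ that end at $v$ and have value below $a$. Let $\pi'$ be one of largest value, and put $F_{r,v}(a)=f_{c_r}(\pi')$. If there is no such walk, put $F_{r,v}(a)=0$. We claim that, for $r=r_u$,
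$$f_{c_r}(\pi_u)^\top M_{e,c_r}F_{r,v}(a)=\mathbf 1[\mathrm{val}(\pi_ue)<a].\tag{4}$$

The walk $\pi_ue$ belongs to $\Pi_r$ and ends at $v$. So both sides are zero if $\pi'$ does not exist. Otherwise, write $c_r=(r,\theta)$. By the definition of $M_{e,c_r}$, the left side is $\mathbf 1[\mathrm{val}(\pi_ue;\theta)\le\mathrm{val}(\pi';\theta)]$. By equivalence this equals $\mathbf 1[\mathrm{val}(\pi_ue)\le\mathrm{val}(\pi')]$, and the choice of $\pi'$ gives (4).

Define a vector $\Phi^i$ by
$$
\begin{aligned}
\Phi^i_{u,c_{r_u}}&=s^{1/4}f_{c_{r_u}}(\pi_u)&&\text{for left vertices }u\text{ of finite value},\\
\Phi^i_{v,c_r}&=s^{-1/4}\big(F_{r,v}(a_{i-1}(v))-F_{r,v}(a_i(v))\big)&&\text{for right vertices }v\text{ and }r\in B_i(v),
\end{aligned}
$$
with all other parts zero.

Only the chart $c_{r_u}$ can contribute to $(\Phi^i)^\top L_e\Phi^i$. If $r_u\in B_i(v)$, its contribution equals (3), by (4). If not, both the contribution and (3) are zero. Hence, for every edge,
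$$(\Phi^i)^\top L_e\Phi^i=P_{i-1}(e)-P_i(e).$$

A left vertex contributes at most $\ell\sqrt s$ to $\|\Phi^i\|_2^2$. A right vertex contributes at most $s\cdot2\ell/\sqrt s$. So $\|\Phi^i\|_2^2\le2\ell N\sqrt s$. By (2), the matrix $X=\sum_i\Phi^i(\Phi^i)^\top$ represents $h$ and has trace at most $2t\ell N\sqrt s$. The running time is checked in Section 6. ∎

## 5 Lower bounds

**Theorem 5 restated.** *Fix $k\ge3$, $\gamma\in(0,1)$ and $c>(k+1)/2$. Under the hypergraph planted clique conjecture, no efficient algorithm learns $\mathcal H_{n,k}$ to excess error $\epsilon=n^{-c}$ from $n^{k-1-\gamma}/\epsilon^2$ examples, even for $B=O(\log n)$.*

We split the hypergraph into $n$ parts and encode the position of a clique vertex in part $i$ as the weight $w_i$. The label of an example is computed from the hyperedges near a random hyperplane. Turning a learner into a distinguisher follows Daniely et al. (2013). The passage from bits to Gaussians follows Ma and Wu (2015), and applying a contraction to those Gaussians follows Brennan and Bresler (2020). Constants in this section may depend on $k$.

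### 5.1 Nearly orthogonal hyperplane tests

Let $q$ be a large integer, $Q=\{q+1,\dots,2q\}$ and $R=5kq^2$. For integers $j$, define
$$K(j)=2q\int_{1/(2q)}^{1/q}\cos(2\pi\omega j)\,d\omega,\qquad\psi(j)=q\big(K(j)-K(j+1)\big).$$
The function $K$ is positive definite, $K(0)=1$, and $|K(j)|\le q/|j|$. We also have
$$\psi(j)=4q^2\int_{1/(2q)}^{1/q}\sin(\pi\omega)\sin\big(\pi\omega(2j+1)\big)\,d\omega .$$
A direct bound and integration by parts give $|\psi(j)|=O(\min\{1,q/|j|\})$.

For $x\in Q^k$ and $r\in[R]$, let $T_{x,r}\in\mathbb R^{Q^k}$ have entries $T_{x,r}(a)=\psi(\langle x,a\rangle-r)$.

**Lemma 12.** *Let $x\in Q^k$ and $r\in[R]$ be independent and uniform.*

1. *Always, $\|T_{x,r}\|_2^2=O(q^{k-1})$.*
2. *$\mathbb E[T_{x,r}T_{x,r}^\top]\preceq O(1/q)\,I$.*
3. *Let $\chi_w(x,r)$ be $1$ if $\langle x,w\rangle\ge r$ and $-1$ otherwise. For all $x,a,w\in Q^k$,*
$$\mathbb E_r[\chi_w(x,r)\,T_{x,r}(a)]=\frac{2K(\langle x,a-w\rangle)+O(1/q)}{5kq}.$$

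*Proof.* For (1), fix $a_2,\dots,a_k$. As $a_1$ varies, the arguments of $\psi$ are more than $q$ apart. Their squared values therefore sum to $O(1)$.

For (2), write $\psi(j)=\int_{-1/2}^{1/2}\hat\psi(\omega)e^{2\pi i\omega j}d\omega$. Here $\hat\psi(\omega)=q^2(1-e^{2\pi i\omega})$ if $1/(2q)\le|\omega|\le1/q$, and $\hat\psi(\omega)=0$ otherwise. Thus $\int|\hat\psi|^2=O(q)$. For $g\in\mathbb R^{Q^k}$, let $G(\xi)=\sum_ag(a)e^{2\pi i\langle\xi,a\rangle}$. Parseval's identity gives
$$\sum_{r\in[R]}\langle T_{x,r},g\rangle^2\le\int|\hat\psi(\omega)|^2\,|G(\omega x)|^2\,d\omega .$$

We use the large sieve inequality (Montgomery and Vaughan, 1973): if points $\xi_1,\xi_2,\dots$ are $\eta$-separated modulo $1$, then the matrix $(e^{2\pi i\xi_ja})_{j,\,a\in Q}$ has squared norm at most $q+1/\eta$.

On the support of $\hat\psi$, the points $\omega x_1$ with $x_1\in Q$ are $1/(2q)$-separated modulo $1$. Taking the $k$th tensor power gives $\sum_{x\in Q^k}|G(\omega x)|^2\le(3q)^k\|g\|_2^2$. Therefore
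$$\mathbb E\langle T_{x,r},g\rangle^2\le\frac{O(q)\,(3q)^k}{q^kR}\|g\|_2^2=O(1/q)\,\|g\|_2^2 .$$

For (3), the sums over $r\le\langle x,w\rangle$ and over $r>\langle x,w\rangle$ both telescope. This gives
$$\sum_{r=1}^R\chi_w(x,r)T_{x,r}(a)=q\big(2K(\langle x,a-w\rangle)-K(\langle x,a\rangle)-K(\langle x,a\rangle-R)\big).$$
Since $kq^2\le\langle x,a\rangle\le4kq^2$, the last two values of $K$ are $O(1/q)$. ∎

### 5.2 The reduction

Suppose that the learner exists, and let $m=\lceil n^{k-1-\gamma}/\epsilon^2\rceil$. Choose $\gamma'\in(0,\gamma)$ with $(1+\gamma')(k+1)<2c$, and let $q=\lceil n^{1+\gamma'}\rceil$. We detect a clique of size $n$ in a hypergraph on $nq$ vertices. This contradicts the conjecture, because $n\le(nq)^{1/(2+\gamma')}$.

Split the vertices into $n$ parts, each identified with $Q$. A hyperedge that meets $k$ distinct parts is a pair $(S,a)$, where $S\subseteq[n]$ has size $k$ and $a\in Q^S$. We ignore the other hyperedges. Let $C_i\subseteq Q$ be the set of clique vertices in part $i$, and put $C_S=\prod_{i\in S}C_i$. If no clique was planted, these sets are empty.

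**From bits to Gaussians.** Let $\mu=1/\log n$, and let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. If $(S,a)$ is present, draw $g(S,a)$ from $\varphi_\mu$. Otherwise, draw it from the density proportional to $(2\varphi_0-\varphi_\mu)_+$.

The function $2\varphi_0-\varphi_\mu$ is negative only beyond $(\ln2)/\mu$, so its negative part has superpolynomially small mass. Up to negligible total variation distance, the $g(S,a)$ are therefore independent Gaussians of variance one, given the clique. The mean is $\mu$ if $a\in C_S$ and zero otherwise.

**Instances.** Draw $2m$ independent uniform triples $(S,x,r)$, with $x\in Q^S$ and $r\in[R]$. Each gives the $k$-sparse instance that equals $x/r$ on $S$ and zero elsewhere. Its entries have $O(\log n)$ bits.

Let $A$ be the matrix with one row for each triple. The row equals $T_{x,r}$ on the columns $(S,\cdot)$ and is zero elsewhere.

The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) applies to independent positive semidefinite $D\times D$ matrices $Y_i$ of norm at most $L$, and gives
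$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+L\ln D.$$
By the first two parts of Lemma 12,
$$\mathbb E\|A\|^2=O\Big(\frac m{qn^k}+q^{k-1}\log n\Big).$$
Put $\lambda=\epsilon q\log^2n$. By the choice of $\gamma'$,
$$\lambda^2\,\mathbb E\|A\|^2=O\big(qn^{-1-\gamma}\log^4n+\epsilon^2q^{k+1}\log^5n\big)=o(1).$$
So $\lambda\|A\|\le1$ with probability $1-o(1)$. If this fails, we answer arbitrarily.

**Labels.** With a fresh standard Gaussian vector $g'$, compute
$$\lambda Ag+(I-\lambda^2AA^\top)^{1/2}g'.$$
Label an instance $1$ if its coordinate is positive, and $0$ otherwise.

Given the triples and the clique, this vector is Gaussian with covariance $I$. Its mean at the triple $(S,x,r)$ is $\alpha F(S,x,r)$, where
$$\alpha=\lambda\mu=\epsilon q\log n,\qquad F(S,x,r)=\sum_{a\in C_S}T_{x,r}(a).$$
Thus, up to total variation distance $o(1)$, we hold $2m$ independent examples from one distribution. Without a clique, its labels are fair coins.

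**A good halfspace when a clique is planted.** With probability $1-o(1)$, every $|C_i|$ is at most $\log n$, and at least $n/3$ parts have $|C_i|=1$. Assume this. Then $|C_S|=1$ for a constant fraction of the sets $S$.

Choose the $w_i$ independently, uniformly from $C_i$ if it is nonempty and arbitrarily from $Q$ otherwise. The halfspace with weights $w$ and bias $-1+1/(2R)$ predicts $1$ exactly when $\chi_{w_S}(x,r)=1$. For nonempty $C_S$,
$$\mathbb E_w\sum_{a\in C_S}K(\langle x,a-w_S\rangle)=\frac1{|C_S|}\sum_{a,a'\in C_S}K(\langle x,a-a'\rangle).$$
This is nonnegative because $K$ is positive definite, and it equals $1$ when $|C_S|=1$. By the third part of Lemma 12, some choice of $w$ satisfies
$$\mathbb E[\chi_{w_S}F]\ge\frac{\Omega(1)-O(q^{-1}\log^kn)}{5kq}=\Omega(1/q).$$

The label $y$ satisfies
$$\mathbb E[2y-1\mid S,x,r]=\sqrt{2/\pi}\,\alpha F+O(\alpha^3|F|^3).$$
Here $|F|=O(\log^kn)$ and $\alpha^2\le q^{1-k}\le q^{-2}$, so the remainder is $o(\alpha/q)$. The halfspace therefore has error at most
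$$\tfrac12-\Omega(\alpha/q)=\tfrac12-\Omega(\epsilon\log n).$$

**The test.** Run the learner on the first $m$ examples. Report a clique if its classifier has error at most $\frac12-\epsilon$ on the other $m$. Since $m\epsilon^2\to\infty$, the measured error is within $o(\epsilon)$ of the true error with probability $1-o(1)$.

Without a clique, every classifier has error $1/2$, and the test is correct with probability $1-o(1)$. With a clique, the learner achieves error $\frac12-\Omega(\epsilon\log n)$ with probability at least $9/10-o(1)$, and the test is again correct. ∎

## 6 Implementation Details

The forms $\mathrm{val}(\pi;\cdot)$ have rational coefficients of $\mathrm{poly}(t,B)$ bits. To list the charts of a root, insert the at most $q^2$ differences of these forms one at a time. For each sign pattern found so far, test its three extensions by linear programming. The forms are homogeneous, so a constraint "$>0$" may be written as "$\ge1$". There are $q^{O(1)}$ feasible patterns at every stage, and the linear programs supply rational representatives. The lists and the matrices $M_{e,c}$ then require only sorting and exact comparisons. This proves the time bound of Theorem 1.

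The matrices $L_e$ have entries in $\{0,\frac12\}$, so the precision of the data plays no further role. Step 5 of Algorithm 1 minimizes a convex function with polynomially bounded Lipschitz constant over positive semidefinite matrices of bounded trace. Projected subgradient descent reaches the required accuracy in time polynomial in $p$, $j$, $\tau$ and $1/\epsilon$.

The sets $A_i$ and the lowered weights occur only in the analysis. In Section 5, all real computations can be carried out to polynomially many bits with negligible effect on the distribution of the labels.

## 7 Conclusions

For real entries, the best exponent in an efficient rate $n^a/\epsilon^2$ is $a=k-1$, in the sense of an infimum and under the hypergraph planted clique conjecture. The upper bound shows that two real coordinates can be handled for nearly the price of one. The lower bound shows that no further saving is available at this rate.

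Two questions remain. The first is whether the factor $\min\{n,1/\epsilon\}^\delta$ can be removed in polynomial time. The second is the exponent for real entries when $k\ge3$ and $\epsilon$ is constant, where our lower bound does not apply.

## A From Hidden Labels to a Classifier

*Proof of Lemma 9.* Fix a hypothesis $h$ whose error is within $\epsilon$ of the infimum. Draw examples $(e_1,y_1),\dots,(e_{2m},y_{2m})$, and let $Z_j$ be the multiset of the first $j$.

For each $j\in(m,2m]$, draw an independent random seed. Let $p_j(e)$ be the output of the algorithm with that seed, given the multiset $Z_{j-1}$ and the unlabelled instance $e$. Put
$$\xi_j=|p_j(e_j)-y_j|,\qquad R_j=\mathbb E_{(e,y)}|p_j(e)-y|.$$

The variables $\xi_j-R_j$ are bounded martingale differences as $j$ increases.

Next, let $\mathcal G_j$ be generated by the multiset $Z_j$ and by the examples and seeds with indices above $j$. These $\sigma$-fields grow as $j$ decreases, and $\xi_j$ is $\mathcal G_{j-1}$-measurable. So the variables $\xi_j-\mathbb E[\xi_j\mid\mathcal G_j]$ are bounded martingale differences as $j$ decreases. Given $\mathcal G_j$, the $j$th example is uniform in $Z_j$, and hence
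$$\mathbb E[\xi_j\mid\mathcal G_j]\le\mathrm{err}_{Z_j}(h)+O(\epsilon).$$

The averages over $j$ of the two martingale difference sequences, and the average of $\mathrm{err}_{Z_j}(h)-\mathrm{err}(h)$, all have mean zero and variance $O(1/m)$. By Chebyshev's inequality, with probability at least $0.95$,
$$\frac1m\sum_jR_j\le\mathrm{err}(h)+O(\epsilon).$$

Let $\bar p=\frac1m\sum_jp_j$. Since labels are binary and predictions lie in $[0,1]$,
$$\frac1m\sum_jR_j=\mathbb E|\bar p(e)-y|=\int_0^1\mathrm{err}\big(\mathbf 1[\bar p>\vartheta]\big)\,d\vartheta .$$
So some threshold $\vartheta$ gives error at most $\mathrm{err}(h)+O(\epsilon)$. Thresholds of the fixed function $\bar p$ have VC dimension at most one. Choosing the best on $O(1/\epsilon^2)$ fresh examples loses at most another $\epsilon$, with probability at least $0.95$. ∎
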